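# Greedy Pivoting Can Choose Exponentially Ill-Conditioned Points for Quadratic Interpolation in the Ball

Claude

*Autonomous unpublished manuscript*

**Abstract.** Derivative free trust region methods often build a quadratic interpolation set greedily. They form a polynomial that vanishes at the current points and add a point of the unit ball of $\mathbb R^l$ at which it is large. We show that the resulting poisedness constant $\Lambda$ can grow superpolynomially even when every new point is an exact global maximizer. For Leja points started at the centre, with the monomials in graded lexicographic or graded reverse lexicographic order, the largest value of $\log\Lambda$ over all ways of breaking ties is $(6+4\sqrt2+o(1))\sqrt l$. Random tie breaking makes the expected value of $\Lambda$ polynomial. For another graded order and a fixed rule for ties, $\Lambda\ge c\,(1.06)^l$. For large $l$, there are well poised sets of stored points whose exact completion, in a suitable order, has $\Lambda\ge e^{cl^2}$ however ties are broken. This matches the general upper bound up to the constant in the exponent.

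## 1 Introduction and Review of Related Work

Let $B$ be the closed Euclidean unit ball of $\mathbb R^l$, and let $\mathcal Q$ be the space of polynomials of degree at most two that vanish at the origin. This space has dimension $p=l(l+3)/2$. We call its basis elements

$$x_j,\qquad x_jx_k\ (j<k),\qquad x_j^2/\sqrt2$$

*monomials*, and omit the factor $1/\sqrt2$ when it plays no role. Let $z(y)\in\mathbb R^p$ list their values at $y$.

Given $y^1,\dots,y^p\in B$, let $Z$ be the matrix with rows $z(y^i)^T$. If $Z$ is nonsingular, there are Lagrange polynomials $L_i\in\mathcal Q$ with $L_i(y^j)=\delta_{ij}$. We study the quantities

$$\kappa:=\|Z^TZ\|_2\,\|(Z^TZ)^{-1}\|_2,\qquad \Lambda:=\max_i\max_{y\in B}|L_i(y)|.$$

An error of size $\epsilon$ in one function value can change the interpolant by $\Lambda\epsilon$.

These objects arise in [S], where quadratic models for stochastic optimization are fitted to differences of sample averages. There the origin is the current iterate and $B$ is the scaled design region. Theorem 3.7 of [S] requires a bound on $\kappa$, and Algorithm 7 of [S] obtains one in two stages.

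- Stored points are accepted if they pass a Gram–Schmidt threshold test.
- Each missing point is found by projecting a monomial onto the polynomials that vanish at the current points, and then making the projection large in absolute value. One may either meet the threshold (187) of [S] or solve the maximization problem (188) exactly.

The resulting bound, (163) in [S], does not depend on the iteration, which is all that the convergence analysis needs. By Lemma 3.13 of [S], however, it is at least $(6p)^{p-1}$. It is derived for arbitrary vectors in $\mathbb R^p$, whereas $z(y)$ has only $l$ degrees of freedom and the algorithm may search the entire ball. One might therefore expect the bound to be an artifact of its proof. We ask: *how badly conditioned can the points be when the algorithm itself selects them, each by exact maximization?*

The corresponding question for arbitrary matrices is classical. Wilkinson [14] and Kahan [9] gave examples in which pivoted factorizations behave exponentially badly. Wright [15] and Foster [8] found such behaviour in discretized differential and integral equations. In these examples the rows are prescribed, while exact maximization chooses each row from a continuum.

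In derivative free optimization, pivoting algorithms were analyzed by Conn, Scheinberg and Vicente [6], [7, Chapter 6], whose estimates involve the growth factor of the factorization. Error constants for sets that are already known to be well poised are studied in [12]. One can also enforce a prescribed poisedness constant by repeatedly exchanging points [7, 11], at the cost of further function evaluations.

With elimination in place of orthogonal projection, exact maximization produces multivariate *Leja points* [4], which are a special case of empirical interpolation. The Lebesgue constant of $n$ such points is at most $2^n-1$ [2]. This bound is attained in specially constructed function spaces, but experiments with polynomials show slow growth [4, 10]. In one variable the growth is subexponential for a wide class of sets [13] and polynomial on an interval [1]. On cubes, sparse tensor products of such sequences obey bounds that are polynomial in the number of points and independent of the dimension [5]. Inexact maximization leads to pseudo-Leja points [3]. We know of no earlier superpolynomial lower bound for exact Leja points in Euclidean balls.

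Our results, as $l\to\infty$, are as follows. In every case $\log\kappa=2\log\Lambda+O(\log l)$.

| Stored points | Maximization | Order of monomials | Worst case of $\log\Lambda$ |
|---|---|---|---|
| none | exact | graded reverse lexicographic | $(6+4\sqrt2+o(1))\sqrt l$ |
| none | exact | banded | at least $l\log 1.06-O(1)$ |
| contained in a set with $\Lambda=O(l)$ | exact | unrestricted | $\Theta(p)$ |
| none | within a fixed factor $\theta<1$ | unrestricted | $\Theta(p)$ |
| none | threshold (187) of [S] | unrestricted | $\frac12p\log p+O(p)$ |

For Leja points, the first line also holds in graded lexicographic order. These results concern the size of the constants in [S] and do not contradict its convergence theorems.

## 2 A Class of Pivoting Algorithms

For $q\in\mathcal Q$, let $\|q\|_2$ be the Euclidean norm of its coefficient vector and let $\|q\|_\infty=\max_B|q|$. The coordinate vectors are $e^1,\dots,e^l$. The letters $c$ and $C$ denote positive absolute constants whose values may change.

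**Algorithm 1.** Let $\theta\in(0,1]$. Start from a possibly empty set of points whose vectors $z(y)$ are linearly independent. Repeat the following steps until there are $p$ points.

**Step 1:** Take a monomial $\phi$ and form a *pivot polynomial* $v\ne0$ that vanishes at the current points, according to one of two variants.

- **(O)** $v$ is the orthogonal projection of $\phi$, in the coefficient inner product, onto the polynomials that vanish at the current points. Any $\phi$ with nonzero projection may be taken.
- **(E)** The initial set is empty and the monomials are taken in a fixed order. The polynomial $v$ is $\phi$ minus its interpolant from the span of the preceding monomials.

**Step 2:** Add a point $y\in B$ with $|v(y)|\ge\theta\|v\|_\infty$.

Since $v(y)\ne0$, the vectors $z(y)$ remain independent, and the interpolants in (E) are well defined. A run with $\theta=1$ is called *exact*. Exact steps of (O) are those of Algorithm 6 of [S] with the choice (188). Exact runs of (E) are Leja sequences whose first point is the origin.

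In all runs from the empty set below, the linear monomials come first. Their pivot polynomials are the $x_j$, with maximizers $\pm e^j$. After reflecting coordinates we may take these points to be $e^1,\dots,e^l$. They are also the points with which [S] begins when nothing is stored.

We will use three elementary properties.

**P 2.1.** $\sqrt{2/3}\,\|q\|_\infty\le\|q\|_2\le\sqrt{2l+1}\,\|q\|_\infty$.

The first inequality follows from $\|z(y)\|_2^2=\|y\|_2^2+\frac12\|y\|_2^4\le\frac32$. For the second, write $q=g^Tx+x^TAx$ with $A$ symmetric. Then $\|q\|_2^2=\|g\|_2^2+2\|A\|_F^2$. Taking odd and even parts shows that $\|g\|_2$ and $\|A\|_2$ are at most $\|q\|_\infty$.

**P 2.2.** If some $y^i$ is a unit vector, then $\Lambda^2\le\kappa\le\frac32p^2(2l+1)\Lambda^2$.

This follows from P 2.1, because $\frac32\le\|Z\|_2^2\le\frac32p$ and the columns of $Z^{-1}$ are the coefficient vectors of the $L_i$. Also, the Lebesgue constant of $\{0,y^1,\dots,y^p\}$ lies between $\Lambda$ and $1+2p\Lambda$. Our estimates therefore apply to it as well.

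**P 2.3.** If $\phi$ vanishes at all current points, then $v=\phi$ in both variants.

The next lemma is the usual doubling estimate (compare [2]).

**Lemma 2.1.** *Suppose that for each initial point some $L\in\mathcal Q$ with $\|L\|_\infty\le\Lambda_0$ equals one there and zero at the other initial points. Then Algorithm 1 ends with*

$$\Lambda\le\max\{1,\Lambda_0\}\,(1+1/\theta)^p .$$

**Proof.** When $y$ is added, assign to it the polynomial $v/v(y)$, whose supremum norm is at most $1/\theta$. Replace each earlier $L$ by $L-L(y)v/v(y)$. This multiplies its norm by at most $1+1/\theta$. At termination these polynomials are the $L_i$. $\blacksquare$

## 3 Exact Maximization without Stored Points

Call an order of the monomials *standard* if

- the linear monomials come first,
- the squares occur in the order $x_1^2,\dots,x_l^2$, and
- $x_jx_k$ occurs between $x_j^2$ and $x_k^2$ whenever $j<k$.

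The graded lexicographic order $x_1^2,x_1x_2,\dots,x_1x_l,x_2^2,\dots$ is standard. So is the graded reverse lexicographic order $x_1^2,x_1x_2,x_2^2,x_1x_3,x_2x_3,x_3^2,\dots$. The *banded order* is obtained from the latter by moving all $x_jx_k$ with $k-j>16$ to the end.

We will see that in these orders the only remaining freedom in an exact run is a tie. The step for $x_jx_k$ may add any of the four *pair points*

$$y^{jk}=(\sigma_{jk}e^j+\sigma_{kj}e^k)/\sqrt2,\qquad \sigma_{jk},\sigma_{kj}\in\{-1,1\}.\tag{1}$$

**Theorem 3.1.** *Consider the exact runs from the empty set of variant (E) in any standard order, or of variant (O) in graded reverse lexicographic order. The following assertions hold as $l\to\infty$.*

1. *The maximum of $\log\Lambda$ over these runs is $(6+4\sqrt2+o(1))\sqrt l$.*
2. *If every pair point is $-(e^j+e^k)/\sqrt2$, then $\log\Lambda=2\sqrt l+O(\log l)$. If every pair point is $(e^j+e^k)/\sqrt2$, then $\Lambda=O(l^3)$.*
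3. *If the signs in (1) are independent and uniform, then $\mathbb E[\Lambda]=O(l^C)$.*

**Theorem 3.2.** *In the banded order, the exact run of either variant from the empty set with pair points $-(e^j+e^k)/\sqrt2$ has $\Lambda\ge c\,(1.06)^l$.*

Two lemmas prepare the proofs. The first identifies the points, and the second reduces $\Lambda$ to a scalar recurrence.

### 3.1 The Points and Their Lagrange Polynomials

Set $\alpha=\sqrt2-1$, $\beta=\sqrt2+1$ and $\rho=\beta/\alpha=3+2\sqrt2$. Let $J_k=\{1,\dots,k-1\}$ for a standard order, and $J_k=\{j\ge1:k-16\le j<k\}$ for the banded order. Given the signs in (1), define

$$\gamma_{kj}:=\sigma_{jk}(\sigma_{kj}-\sqrt2)\in\{\pm\alpha,\pm\beta\}\quad(j\ne k),\qquad r_k:=\Big(\sum_{j\in J_k}\gamma_{kj}^2\Big)^{1/2}.$$

**Lemma 3.3.** *For the orders and variants in Theorems 3.1 and 3.2, the maximizers at the step for $x_jx_k$ are exactly the points (1). At the step for $x_k^2$, the pivot polynomial is a multiple of*

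$$u_k=x_k\Big(x_k-1-\sum_{j\in J_k}\gamma_{kj}x_j\Big).$$

*The maximizer $t^k$ of $|u_k|$ is unique. We have $t^1=-e^1$, and for $k\ge2$,*

$$t^k=-a_ke^k+\frac{b_k}{r_k}\sum_{j\in J_k}\gamma_{kj}e^j,$$

*where $a_k,b_k>0$ depend only on $r_k$ and $a_k^2+b_k^2=1$. Writing $\pi_k=u_k(t^k)$, we have $\pi_1=2$ and, for $k\ge2$,*

$$\frac12-\frac1{r_k}<b_k^2<\frac12,\qquad \max\{2,r_k/2\}\le\pi_k\le r_k/2+2.\tag{2}$$

**Proof.** We use induction on the steps, beginning with variant (E).

Consider the step for $x_jx_k$ with $j<k$. This monomial vanishes at the coordinate vectors and at the other pair points. If $j\in J_k$, each $t^m$ already chosen has $m<k$, so its $k$th coordinate is zero. If $j\notin J_k$, the order is banded and no $t^m$ has both $j$ and $k$ in its support. By P 2.3, $v=x_jx_k$, and the maximizers are the points (1).

At the step for $x_k^2$, the only current points with $x_k\ne0$ are $e^k$ and the $y^{jk}$ with $j\in J_k$. The definition of $\gamma_{kj}$ makes $u_k$ vanish at these points. All monomials of $u_k-x_k^2$ precede $x_k^2$, so $u_k$ is the pivot polynomial. For $k=1$ its maximizer is $-e^1$.

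For $k\ge2$, put

$$\psi(a)=a\big(a+1+r_k\sqrt{1-a^2}\big).$$

If $x_k=-a<0$, then $|u_k(x)|\le\psi(a)$. Equality holds only when the other coordinates form the vector $\sqrt{1-a^2}\sum_{j\in J_k}\gamma_{kj}e^j/r_k$. If $x_k=a>0$, then

$$|u_k(x)|\le a\big(1-a+r_k\sqrt{1-a^2}\big)<\psi(a).$$

It remains to maximize $\psi$. With $a=\cos\varphi$, its derivative in $\varphi$ is

$$r_k\cos2\varphi-\sin2\varphi-\sin\varphi.$$

This is positive at zero, strictly decreasing on $[0,\pi/4]$ and negative on $[\pi/4,\pi/2]$. Hence the maximizer is unique and satisfies $0<\cos2\varphi<2/r_k$. This gives the bounds on $b_k=\sin\varphi$. The bounds on $\pi_k$ follow from $\psi(1)=2$, $\psi(1/\sqrt2)\ge r_k/2$ and $\psi\le2+r_k/2$.

Now consider (O) in the graded reverse lexicographic or banded order. Only the step for $x_k^2$ needs attention. Let $\mathcal M$ consist of the $x_j$ and $x_j^2$ with $j\le k$, together with the products already treated. The vectors $z(e^j)$ with $j>k$ are supported outside $\mathcal M$. The other current points give $|\mathcal M|-1$ independent vectors supported in $\mathcal M$. Thus the polynomials vanishing at the current points form the orthogonal sum of $\operatorname{span}\{u_k\}$ and a space supported outside $\mathcal M$. The projection of $x_k^2$ is therefore a nonzero multiple of $u_k$. $\blacksquare$

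For $k\in J_m$, define

$$\Gamma_{mk}:=\sum_{j\in J_m\setminus\{k\}}\gamma_{kj}\gamma_{mj},\qquad \eta_{mk}:=1-\frac{b_m\gamma_{mk}}{r_m}-a_m\gamma_{km},$$

$$N_{mk}:=\frac{b_m\gamma_{mk}}{r_m\pi_k}\Big(\frac{b_m\Gamma_{mk}}{r_m}+\eta_{mk}\Big).\tag{3}$$

Set $N_{mk}=0$ for $k\notin J_m$. Note that $|\eta_{mk}|\le2+\beta<5$.

**Lemma 3.4.** *For $k_0\in\{1,\dots,l\}$, define*

$$g_m=0\ \ (m<k_0),\qquad g_{k_0}=1,\qquad g_m=\sum_{k<m}N_{mk}g_k\ \ (k_0<m\le l).\tag{4}$$

*Let $G$ be the maximum of $|g_m|$ over all $k_0$ and $m$. Then, for every $k_0$ and $m$,*

$$2|g_m|/\pi_m\le\Lambda\le Cl^3G .$$

**Proof.** The polynomial

$$U_k:=x_k\Big(x_k-1-\sum_{j\ne k}\gamma_{kj}x_j\Big)$$

vanishes at all coordinate vectors and all pair points, including those chosen after $t^k$. Direct substitution gives

$$U_k(t^m)=0\ \ (m<k),\qquad U_k(t^k)=\pi_k,\qquad U_k(t^m)=-\pi_kN_{mk}\ \ (m>k).$$

Consequently the Lagrange polynomial of $t^{k_0}$ is

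$$L^{k_0}=\sum_kg_kU_k/\pi_k.$$

Its value at $-e^m$ is $2g_m/\pi_m$, which proves the lower bound.

Since $\|U_k\|_\infty\le C\sqrt l$, we have $\|L^{k_0}\|_\infty\le Cl^{3/2}G$. To treat the other points, put

$$q=x_k\Big(1-\sqrt2\sum_{j\ne k}\sigma_{jk}x_j\Big)\ \text{ for }e^k,\qquad q=2\sigma_{jk}\sigma_{kj}x_jx_k\ \text{ for }y^{jk}.$$

In each case $q$ has the required values at all coordinate vectors and pair points, and $\|q\|_\infty\le C\sqrt l$. The Lagrange polynomial is $q-\sum_mq(t^m)L^m$, and the upper bound follows. $\blacksquare$

### 3.2 Standard Orders

**Proof of Theorem 3.1:**

For $m\ge2$ we have $\alpha\sqrt{m-1}\le r_m\le\beta\sqrt{m-1}$. By (2), $c\sqrt k\le\pi_k\le C\sqrt k$. Lemma 3.4 therefore gives

$$\log\Lambda=\log G+O(\log l).$$

We prove the assertions in order.

*1. Upper bound.* The Cauchy–Schwarz inequality gives

$$|\Gamma_{mk}|\le r_m\big(r_k+\beta\sqrt{m-k}\big).$$

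Substitute this in (3), and use $b_m^2\le\frac12$, $\pi_k\ge r_k/2$ and $\pi_k\ge c\sqrt k$. For every choice of signs,

$$|N_{mk}|\le\frac{\rho}{\sqrt{m-1}}\left(1+C\sqrt{\frac{m-k}{k}}\right).\tag{5}$$

In particular $|N_{mk}|\le C$. Call $k<m$ *recent* if $m-k\le m^{2/3}$. For recent $k$, (5) gives $|N_{mk}|\le(\rho+o(1))/\sqrt m$, uniformly as $m\to\infty$.

Fix $\tau>2\rho$. Since $\sqrt m-\sqrt k\ge(m-k)/(2\sqrt m)$,

$$
\begin{aligned}
\sum_{k<m}|N_{mk}|\,e^{\tau(\sqrt k-\sqrt m)}
&\le\frac{\rho+o(1)}{\sqrt m}\sum_{d\ge1}e^{-\tau d/(2\sqrt m)}+Cm\,e^{-\tau m^{1/6}/2}\\
&\le\frac{2\rho}{\tau}+o(1).
\end{aligned}
$$

This is less than one for all $m\ge m_0(\tau)$. For $m<m_0$ we have $|g_m|\le(1+C)^{m_0}$. Induction in (4) now gives $|g_m|\le K_\tau e^{\tau\sqrt m}$, with $K_\tau$ independent of $k_0$, $l$ and the signs. Letting $\tau$ decrease to $2\rho=6+4\sqrt2$ proves the upper bound.

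*1. Lower bound.* For $j<m$, take $\sigma_{jm}=-1$. Take $\sigma_{mj}=-1$ if $j$ is recent for $m$, and $\sigma_{mj}=1$ otherwise. Then $\gamma_{mj}=\beta$ for recent $j$, and $\gamma_{mj}=\alpha$ for the other $j<m$.

For recent $k$, each of $r_m^2$, $r_k^2$ and $\Gamma_{mk}$ equals $\alpha^2m+O(m^{2/3})$. By (2) and (3),

$$N_{mk}=\frac{\rho+o(1)}{\sqrt m}\quad\text{uniformly over recent }k.\tag{6}$$

Fix $0<\tau<\rho$, and write $S_m=\sum_{k\le m}g_k$. We claim that if $k_0$ is large enough in terms of $\tau$, then

$$g_m\ge\tau S_{m-1}/\sqrt m\qquad(m>k_0).\tag{7}$$

Assume (7) for the preceding indices, so that all preceding $g_k$ are nonnegative. Let $w=\lfloor m^{2/3}\rfloor$. By (5) and (6),

$$g_m\ge\frac{\rho-o(1)}{\sqrt m}\,(S_{m-1}-S_{m-w-1})-CS_{m-w-1}.$$

If $m-w-1<k_0$, then $S_{m-w-1}=0$. Otherwise the induction hypothesis gives

$$S_{m-w-1}\le(1+\tau/\sqrt m)^{-w}S_{m-1}=o(m^{-1/2})\,S_{m-1}.$$

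In both cases $g_m\ge(\rho-o(1))S_{m-1}/\sqrt m$, with an error term independent of $k_0$. This proves (7).

It follows that

$$S_l\ge\prod_{k_0<m\le l}(1+\tau/\sqrt m)=\exp\big(2\tau\sqrt l-O(\log l)\big).$$

Since $G\ge S_l/l$, letting $\tau$ increase to $\rho$ completes the proof of the first assertion.

*2. Constant signs.* Here all $\gamma_{kj}$ have one value $\gamma$. It is $\beta$ for the negative pair points and $-\alpha$ for the positive ones. Formula (3) becomes $N_{mk}=\omega_m/\pi_k$, where $\omega_m$ does not depend on $k$. By (2),

$$\omega_m=\gamma b_m^2\,\frac{m-2}{m-1}+O(m^{-1/2})=\frac\gamma2+O(m^{-1/2}),\qquad \pi_m=\frac{|\gamma|\sqrt m}{2}+O(1).$$

Put $P_m=\sum_{k\le m}g_k/\pi_k$. For $m>k_0$, (4) gives $g_m=\omega_mP_{m-1}$ and

$$P_m=\Big(1+\frac{\omega_m}{\pi_m}\Big)P_{m-1}=\Big(1+\frac{\operatorname{sign}\gamma}{\sqrt m}+O(1/m)\Big)P_{m-1}.\tag{8}$$

If $\gamma=\beta$, then $|P_m|\le\exp(2\sqrt l+O(\log l))$ for every $k_0$. For a fixed large $k_0$, all factors in (8) are positive, and $P_{l-1}=\exp(2\sqrt l+O(\log l))$. Since $g_l=\omega_lP_{l-1}$, we get $\log G=2\sqrt l+O(\log l)$.

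If $\gamma=-\alpha$, all but finitely many factors in (8) lie in $(0,1)$. Hence $G=O(1)$, and Lemma 3.4 gives $\Lambda=O(l^3)$.

*3. Random signs.* Condition on the signs of all pairs contained in $\{1,\dots,m-1\}$. This determines $g_k$, $\pi_k$ and $\gamma_{kj}$ for $j,k<m$. The variables $\gamma_{mj}$, $j<m$, remain independent, with mean zero and modulus at most $\beta$.

The conditional expectation of $|\Gamma_{mk}|$ is therefore at most $\beta^2\sqrt m$. By (3), that of $|N_{mk}|$ is at most $C/\sqrt{mk}$. Put $R_m=\sum_{k\le m}\mathbb E|g_k|/\sqrt k$. For $m>k_0$, (4) gives

$$R_m\le(1+C/m)R_{m-1}.$$

Thus every $\mathbb E|g_m|$ is bounded by a fixed polynomial in $l$. Summing over $m$ and $k_0$ bounds $\mathbb E[G]$, and Lemma 3.4 applies. $\blacksquare$

### 3.3 The Banded Order

**Proof of Theorem 3.2:**

All $\gamma_{kj}$ equal $\beta$. For $m\ge17$ we have $r_m=4\beta$, so $a_m=a$, $b_m=b$ and $\pi_m=\pi_*$ are constant. By (2), $b^2>0.396$ and $\pi_*<7$.

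For $k\in J_m$ with $k\ge17$, we have $\Gamma_{mk}=15\beta^2$. Using $ab\le\frac12$ in (3),

$$\pi_*N_{mk}=\frac{(15\beta-1)b^2}{16}+\frac b4-\frac{\beta ab}{4}>0.871+0.157-0.302>0.7 .$$

Hence $N_{mk}>1/10$. Take $k_0=17$ in (4). Then $g_m>0$ for $m\ge17$, and

$$g_m\ge\frac1{10}\sum_{i=1}^{16}g_{m-i}\qquad(m>17).$$

Since $\sum_{i=1}^{16}(1.06)^{-i}>10$, induction from the values $g_{17},\dots,g_{32}$ gives $g_m\ge c\,(1.06)^m$. Lemma 3.4 proves the theorem for $l\ge17$. Smaller $l$ are covered by $\Lambda\ge1$. $\blacksquare$

**Note:** The Gram–Schmidt pivots give no warning in these runs. The distance of a new vector $z(y)$ from the span of its predecessors is at least $|v(y)|/\|v\|_2$. This ratio is $1/2$ at a pair point and $\pi_k/\sqrt{3+r_k^2}\ge2/\sqrt{19}$ at $t^k$. Every point would thus pass the test of Algorithm 5 of [S] with threshold $1/3$.

The order matters as well. If all squares precede all products, the run consists of the points $\pm e^j$ and the pair points. Each Lagrange polynomial then has $O(l)$ nonzero coefficients, all bounded, so $\Lambda=O(\sqrt l)$.

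## 4 Exact Completion of Stored Points

In Section 3, growth is generated only by the $l$ steps for the squares. With stored points it can be sustained for a number of steps proportional to $p$, and it need not depend on ties.

**Theorem 4.1.** *For all sufficiently large $l$, there is an ordered set $\mathcal S$ of unit vectors with the following properties.*

1. *The set begins with $e^1,\dots,e^l$, and each $z(y)$, $y\in\mathcal S$, has distance at least $\frac14\|z(y)\|_2$ from the span of its predecessors. Thus Algorithms 2 and 5 of [S] accept all of $\mathcal S$ when $\mu_{Q1}\le1/4$.*
2. *The set is contained in a set of $p$ points with $\Lambda=O(l)$.*
3. *There is a sequence of monomials for which every exact run of variant (O) from $\mathcal S$ ends with $\Lambda\ge e^{cp}$.*

By the second assertion and Lemma 2.1, every exact completion of $\mathcal S$ has $\Lambda=O(l\,2^p)$. The exponent in the third assertion therefore has the right order.

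The construction follows a long sequence of variables in which nearby pairs never repeat.

**Lemma 4.2.** *Let $l$ be large and $T=\lfloor l^2/4000\rfloor$. There are $n_1,\dots,n_T\in\{1,\dots,l\}$ such that the sets $\{n_s,n_{s'}\}$ with $1\le s-s'\le17$ all have two elements and are all distinct.*

**Proof.** Choose the terms successively, never using a value that has already occurred at least $l/2000$ times. Each value is then paired with at most $34(l/2000+1)$ others. The last 17 terms and their partners exclude at most

$$17+578(l/2000+1)<l/2$$

values. The frequency rule excludes at most $2000T/l\le l/2$ values. An admissible value remains. $\blacksquare$

**Proof of Theorem 4.1:**

Write $X_s=x_{n_s}$ and $E_s=e^{n_s}$, and let $I=\{1,\dots,8,17\}$. Let $\varepsilon>0$ be a small absolute constant. For $18\le s\le T$, define

$$v_s:=X_s\sum_{i\in I}X_{s-i}-\varepsilon X_{s-1}X_{s-17}.$$

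Each $v_s$ has ten monomials. By Lemma 4.2, no monomial occurs in two of these polynomials. Call a product *inactive* if it occurs in none of them. In particular, $X_sX_{s'}$ is inactive when $9\le s-s'\le15$.

The set $\mathcal S$ lists first all $e^j$, then all $-e^j$, and then $(e^j+e^k)/\sqrt2$ for each inactive $x_jx_k$. Finally, for each $s$, it lists the following nine vectors, scaled to unit length:

$$
\begin{gathered}
\tfrac\varepsilon2E_s+E_{s-1}+E_{s-17},\qquad (1-\varepsilon)(E_s+E_{s-1})-E_{s-17},\\
E_s+E_{s-i}-E_{s-17}\quad(2\le i\le8).
\end{gathered}\tag{9}
$$

Substitution shows that $v_s$ vanishes at these nine points. Every product $x_jx_k$ that is nonzero at one of them either occurs in $v_s$ or is inactive. Hence all the polynomials $v_s$ vanish on $\mathcal S$.

*1.* For each $y\in\mathcal S$ we exhibit a polynomial $v$ that vanishes at its predecessors.

- For $e^j$, $-e^j$ and the pair points, take $x_j$, $x_j^2-x_j$ and $x_jx_k$ respectively.
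- For the points (9), take $X_{s-1}X_{s-17}$, then $X_sX_{s-1}-\frac\varepsilon2X_{s-1}X_{s-17}$, and then $X_sX_{s-i}$.

In every case, for small $\varepsilon$,

$$|v(y)|/\|v\|_2\ge\tfrac13-O(\varepsilon)>\tfrac14\sqrt{3/2}.$$

This proves the first assertion. Since $|\mathcal S|=p-(T-17)$, it also shows that the $v_s$ span the space of polynomials vanishing on $\mathcal S$.

*2.* Add the points $(E_s+E_{s-17})/\sqrt2$, and prescribe values of modulus at most one. The coefficients of the interpolant can be found in five stages.

- The points $\pm e^j$ determine the linear and square coefficients.
- The stored pair points determine the inactive coefficients.
- The added point determines the coefficient of $X_sX_{s-17}$.
- The first two points in (9) determine the coefficients of $X_sX_{s-1}$ and $X_{s-1}X_{s-17}$. The matrix of this system is $\begin{pmatrix}0&1/2\\1/3&-1/3\end{pmatrix}+O(\varepsilon)$.
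- Each remaining point in (9) determines the coefficient of one $X_sX_{s-i}$.

Every point has at most three nonzero coordinates, so all coefficients are $O(1)$. By P 2.1, $\Lambda=O(\sqrt p)=O(l)$.

*3.* Up to a renaming of variables, all $v_s$ are the same quadratic form in ten variables. For $\varepsilon=0$, its nonzero eigenvalues are the simple eigenvalues $\pm\frac32$, with unit eigenvectors

$$\frac1{\sqrt2}\Big(\pm E_s+\frac13\sum_{i\in I}E_{s-i}\Big).$$

At both of them $X_{s-1}X_{s-17}=1/18$. For small $\varepsilon>0$, the extreme eigenvalues are therefore $\pm\frac32-\frac{\varepsilon}{18}+O(\varepsilon^2)$, and the negative one has the larger modulus. Thus $|v_s|$ has exactly two maximizers $\pm w^s$ in $B$. They are supported on these ten variables, and

$$w^s=\frac1{\sqrt2}\Big(-E_s+\frac13\sum_{i\in I}E_{s-i}\Big)+O(\varepsilon).$$

Consider a product of two variables in this support. If it is neither inactive nor a monomial of $v_s$, it has the form $X_{s-i}X_{s-j}$ with $1\le i<j\le8$, and it belongs to $v_{s-i}$. Hence

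$$v_s(w^s)=-\frac32+O(\varepsilon),\qquad v_{s-i}(w^s)=\frac{8-i}{18}+O(\varepsilon)\tag{10}$$

for $1\le i\le7$ with $s-i\ge18$. All other $v_{s'}$ vanish at $w^s$. The same statements hold at $-w^s$.

Run variant (O) with the monomials $X_sX_{s-17}$ for $s=18,\dots,T$. Suppose that before step $s$ the polynomials vanishing at the current points are spanned by $v_s,\dots,v_T$. These have disjoint sets of monomials, so the pivot polynomial is a multiple of $v_s$. The step adds $\pm w^s$, where $v_{s+1},\dots,v_T$ vanish and $v_s$ does not. The supposition therefore holds at every step.

The Lagrange polynomial of the first added point is $L=\sum_sh_sv_s$, where $h_{18}=1/v_{18}(w^{18})$. Put $h_s=0$ for $s<18$. By (10),

$$h_s=\sum_{i=1}^7d_ih_{s-i}\quad(s>18),\qquad d_i=\frac{8-i}{27}+O(\varepsilon).$$

The $d_i$ do not depend on $s$ or $l$. For small $\varepsilon$ they are positive, and their sum is $\frac{28}{27}+O(\varepsilon)>1$.

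Choose $\nu>1$ with $\sum_id_i\nu^{-i}=1$. All $h_s$ with $s\ge18$ are nonzero and have the same sign, so induction gives $|h_s|\ge c\,\nu^s$. Finally,

$$\Lambda\ge\big|L\big((E_T+E_{T-1})/\sqrt2\big)\big|=|h_T|/2\ge e^{cp}$$

for large $l$. $\blacksquare$

## 5 Inexact Maximization

If any fixed loss is allowed in Step 2, growth exponential in $p$ can occur without stored points. The construction places a triangular pattern in the spirit of Kahan [9] in each row of the Hessian, and passes the growth from one row to the next.

**Theorem 5.1.** *Let $l\ge3$ and $0<\theta<1$. There is a run from the empty set, common to both variants and using the linear monomials first, for which*

$$\Lambda\ge(1-\theta^2)^{l-2}\,\theta^{-\binom{l-2}{2}}.$$

**Proof.** After $e^1,\dots,e^l$, treat the squares exactly. Their pivot polynomials are multiples of $x_j^2-x_j$, so this adds the points $-e^j$. Next add $(e^1+e^2)/\sqrt2$. The final Lagrange polynomial of this point has the form

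$$q=\sum_{j<k}H_{jk}x_jx_k,\qquad H_{12}=2.$$

For $k=3,\dots,l$, we treat the products $x_jx_k$, $j<k$, which we call row $k$. Every product not yet treated will vanish at all current points. Thus each pivot polynomial is the product itself, by P 2.3, and the equation $q(y)=0$ at each new point determines one new coefficient.

Write $\theta'=\sqrt{1-\theta^2}$. Let $x_ix_{k-1}$ be the last product treated in row $k-1$, and put $M_{k-1}=|H_{i,k-1}|$. Row $k$ is treated as follows.

- For $x_{k-1}x_k$, add $(e^{k-1}+e^k)/\sqrt2$. This gives $H_{k-1,k}=0$.
- For $x_ix_k$, add $(e^k+\theta e^i+\theta'e^{k-1})/\sqrt2$. This gives $|H_{ik}|=\theta'M_{k-1}$.
- For each of the remaining $k-3$ products $x_jx_k$, let $h=\sum_nH_{nk}e^n$, where the sum is over the products already treated in this row. Put $w=\theta e^j+\theta'h/\|h\|_2$. Add $(w+\sigma e^k)/\sqrt2$, where $\sigma\in\{-1,1\}$ satisfies $\sigma q(w)\ge0$. The value $q(w)$ is already determined by the earlier rows.

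All these points are unit vectors, and the product being treated has modulus at least $\theta/2$ at the new point. The steps are therefore admissible.

In the third case, the interpolation equation reads

$$\theta H_{jk}+\theta'\|h\|_2+\sigma q(w)=0.$$

Hence $|H_{jk}|\ge\theta'\|h\|_2/\theta$, and the step multiplies $\|h\|_2$ by at least $1/\theta$. For $k\ge4$ it follows that

$$M_k\ge(1-\theta^2)\,\theta^{-(k-3)}M_{k-1}.$$

This also holds for $k=3$, since $M_3=\theta'M_2$. Now $M_2=2$, and evaluating $q$ at $(e^j+e^l)/\sqrt2$ for the last product $x_jx_l$ gives $\Lambda\ge M_l/2$. The theorem follows. $\blacksquare$

Together with Lemma 2.1, this shows that the worst case of $\log\Lambda$ is $\Theta(p)$ for each fixed $\theta<1$. It also determines the worst case under the threshold used in [S].

**Corollary 5.2.** *Run Algorithm 7 of [S] with no stored points, requiring of each quadratic step only condition (187), that is, $|v(y)|\ge\|v\|_2/(2\sqrt p)$. The supremum of $\log\kappa$ over all such runs is $p\log p+O(p)$.*

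**Proof.** By P 2.1, every such run is a run of Algorithm 1 with $\theta=1/\sqrt{6p}$. Lemma 2.1 and P 2.2 give the upper bound.

For the lower bound, take $\theta=p^{-1/2}$ in Theorem 5.1. The exact steps of that run satisfy (187) by P 2.1. Its other steps have $\|v\|_2=1$ and $|v(y)|=1/(2\sqrt p)$. By P 2.2,

$$\log\kappa\ge\binom{l-2}{2}\log p-O(1)=p\log p-O(l\log l).\qquad\blacksquare$$

**Note:** Two cases remain open. For exact runs from the empty set in an unrestricted order, we have shown only that the worst value of $\Lambda$ lies between $c\,(1.06)^l$ and $2^p$. We have also not treated complete pivoting, in which each new point maximizes the distance of $z(y)$ from the current span.
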